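\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\begin{document}
\title{An Elementary Proof of the Mean-Field Convergence Rate\\
for Teams with a Common Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents who privately observe one hidden state and steer it
through the empirical distribution of their actions. A theorem of Bayraktar
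and Kara states that, for a finite horizon, a compact set of scalar actions
and Lipschitz model data, the optimal cost is within $O(1/\sqrt N)$ of its
mean-field limit. We give a short proof that uses no coupling and no
empirical process theory. It evaluates the cost-to-go of the finite team on
agents who watch the limit state without influencing it. This gives an exact
formula for the error, which is bounded by a Bernoulli variance and one
backward induction.

The explicit constant in the original statement is incorrect, as we show by
example. We prove the theorem under the same assumptions and with the same
rate, with a corrected constant.
\end{abstract}

\section{Introduction}

A large decentralized team is hard to optimize, since every agent may need
its own policy. The mean-field limit involves a single policy, and one would
like to know how much is lost by passing to it. Bayraktar and Kara \cite{BK}
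studied this question for agents who share a hidden state. The purpose of
this paper is to give a simpler proof of their convergence theorem.

The model is as follows. The state $x_t$ lies in a Borel set
$\X\subset\mathbb R^m$, and $x_0\sim P_0$. At time $t$, independently across
$i=1,\dots,N$, agent $i$ receives an observation and selects an action in
$\U\subset\mathbb R$:
\[
y_t^i\sim O(\cdot|x_t),\qquad u_t^i\sim\gamma_t^i(\cdot|h_t^i),
\]
where $h_t^i=(y^i_{[0,t]},u^i_{[0,t-1]})$. Its policy
$\gamma^i=(\gamma^i_t)_{t<T}$ is an arbitrary sequence of stochastic kernels.
The state then moves according to
\[
x_{t+1}\sim\cT(\cdot|x_t,\mu_t),\qquad
\mu_t=\frac1N\sum_{i=1}^N\delta_{u_t^i}.
\]
A team policy $\bg=(\gamma^1,\dots,\gamma^N)$ has cost
\[
J^N(P_0,\bg)=\sum_{t=0}^{T-1}\E\,c(x_t,\mu_t),
\]
and $J^{N,*}(P_0)$ is the infimum over all team policies, symmetric or not.
The kernel $\cT$ and the cost $c$ are defined on $\X\times\cP(\U)$. Here and
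in the limit problem, the stage costs are understood to be integrable, so
that costs can be subtracted. This is automatic if $c$ is bounded.

Let $J^{\infty,*}(P_0)$ be the value of the limit problem of
Section~\ref{sec:limit}, and let $K_f,K_O,K_c$ be the Lipschitz constants in
Assumption~\ref{ass}. Put
\begin{equation}\label{M}
M_t(\kappa)=K_c\frac{\rho^t-K_f^t}{\rho-K_f},\qquad
\rho=1+\frac{\kappa K_f}{1-K_f}.
\end{equation}
In this notation, \cite[Theorem 1]{BK} is printed as
\begin{equation}\label{printed}
|J^{N,*}(P_0)-J^{\infty,*}(P_0)|
\le\sum_{t=0}^{T-1}\frac{M_t(K_O)}{\sqrt N}.
\end{equation}
This inequality is false as it stands; for instance, its right side vanishes
when $T=1$ (see Remark~\ref{rem:constant}). We show that it is true with the
sum taken over $t=1,\dots,T$, provided that $K_f<1$ and
$\operatorname{diam}\U\le2$. This is a special case of
Theorem~\ref{thm}, which covers every $K_f$ and every diameter.

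\subsection{Related Literature}

\noindent{\bf Teams with decentralized observations.}
Sanjari, Saldi and Y\"uksel \cite{SSY} showed that independently randomized
symmetric policies are asymptotically optimal for exchangeable teams. For the
present model, the only earlier argument we know is that of \cite{BK}. It
couples the finite and the limit state through optimal transport plans,
bounds the sampling error by Dudley's entropy integral and the covering
numbers of Lipschitz functions, and solves a system of Gronwall inequalities.
We keep its idea of comparing a team with the average of its members'
policies.

That argument also treats the agents' histories as independent given the
state path of the finite system, which they need not be. If $x_1$ is the mean
of two fair $\{0,1\}$-valued actions, then $x_1=1/2$ forces
$u_0^2=1-u_0^1$. Our proof uses conditional independence only in a system
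where it holds by construction.

\noindent{\bf Comparison through value functions.}
Our tools are classical. Telescoping the cost-to-go of one model along the
trajectories of another is standard for Markov decision processes; see
\cite{Muller} and the simulation lemma of \cite{KS} for comparisons of this
kind. Particles driven by the limit dynamics are the basic device of
propagation of chaos \cite{Sznitman}. The variance bound for $W_1$ on the
line can be found in \cite{BL}. Lipschitz bounds on $N$-agent value
functions, uniform in $N$, appear in \cite{Cecchin,CDJS}.

Closest in method is the work of Mondal, Aggarwal and Ukkusuri \cite{MAU}.
They obtain the rate $1/\sqrt N$ for finite spaces, an observed global state
and a policy shared by all agents, by telescoping the expected rewards of the
limit model along the finite system. The Bellman equation comparisons in
\cite{MP,LT} also rely on regularity of the limit value. We exchange the
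roles of the two systems. As a result, the only empirical measure we need to
estimate is that of the current scalar actions.

\subsection{Contributions}
\begin{itemize}
\item In Section~\ref{sec:limit}, we express the difference between the
finite and the limit cost, for bounded $c$, as an expectation over
conditionally independent agents.
\item In Section~\ref{sec:conv}, we deduce under Assumption~\ref{ass} the
rate $1/\sqrt N$ and the near optimality of symmetric policies. We also
explain why the constant in \eqref{printed} has to be changed.
\end{itemize}

No result of \cite{BK} is used. Of the Wasserstein distance we need the bound
$|\int g\,d(\mu-\nu)|\le\operatorname{Lip}(g)W_1(\mu,\nu)$ and, on the real
line, the formula \cite{Vallender}
\begin{equation}\label{cdf}
W_1(\mu,\nu)=\int_{\mathbb R}
\big|\mu((-\infty,r])-\nu((-\infty,r])\big|\,dr.
\end{equation}
Throughout, $\U$ is compact with diameter $D$, and
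$\|\nu\|_{TV}=\sup_{|g|\le1}\int g\,d\nu$. If total variation is instead
normalized to be at most one, $K_O$ should be doubled.

\section{Mean-field Limit Problem}\label{sec:limit}

A mixture policy $\Pi$ is a probability measure on a set of policies, with
the kernels $\gamma_t(\cdot|h)$ jointly measurable in $(\gamma,h)$. For a
fixed path $x_{[0,t]}$, define $\Lambda_t\in\cP(\U)$ by
\begin{equation}\label{Lambda}
\Lambda_t(A)=\int 1_A(u_t)\prod_{k=0}^t\gamma_k(du_k|h_k)O(dy_k|x_k)\,
\Pi(d\gamma).
\end{equation}
This is the measure $\mathcal L^\Pi(u_t|x_{[0,t]})$ of \cite{BK}. In the
limit problem, $x_0\sim P_0$ and $x_{t+1}\sim\cT(\cdot|x_t,\Lambda_t)$. The
cost is
\[
J^\infty(P_0,\Pi)=\sum_{t=0}^{T-1}\E\,c(x_t,\Lambda_t),
\]
and $J^{\infty,*}(P_0)$ is its infimum over $\Pi$. In the rest of this
section, $c$ is bounded.

\subsection{Cost-to-go of the Finite Team}

The \emph{record} of an agent at time $t$ consists of its policy and its
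past:
\[
z_0=\gamma,\qquad z_t=(\gamma,y_0,u_0,\dots,y_{t-1},u_{t-1}).
\]
Let $R_t(\cdot|x,z)$ be the law of the next record. It is obtained by drawing
$y\sim O(\cdot|x)$, drawing $u$ from the policy stored in $z$, and appending
$(y,u)$ to $z$. For $\bz=(z^1,\dots,z^N)$, put
$\bR_t(\cdot|x,\bz)=\bigotimes_iR_t(\cdot|x,z^i)$. Let $\mu(\bz)$ be the
empirical measure of the last actions in $\bz$. Starting from $V_T=0$, define
\begin{align}
Q_t(x,\mu,\bz')&=c(x,\mu)+\int V_{t+1}(x',\bz')\,\cT(dx'|x,\mu),\label{Q}\\
V_t(x,\bz)&=\int Q_t(x,\mu(\bz'),\bz')\,\bR_t(d\bz'|x,\bz).\label{V}
\end{align}
In the finite system $(x_t,\bz_t)$ is a Markov chain, and $V_t$ is its
expected remaining cost. In particular,
\begin{equation}\label{JN}
J^N(P_0,\bg)=\int V_0(x,\bg)\,P_0(dx).
\end{equation}

\subsection{Passive Agents and an Error Identity}

Let $\Pi^1,\dots,\Pi^N$ be mixtures on a common set of policies, and define
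$\Lambda_t$ from $\Pi=\frac1N\sum_i\Pi^i$. We let $N$ agents watch the limit
state without influencing it. Draw $x_0\sim P_0$ and
$z_0^i=\gamma^i\sim\Pi^i$ independently, and then successively
\begin{equation}\label{passive}
\bz_{t+1}\sim\bR_t(\cdot|x_t,\bz_t),\qquad
x_{t+1}\sim\cT(\cdot|x_t,\Lambda_t).
\end{equation}
From now on $\E$ refers to this process, and $\hat\mu_t=\mu(\bz_{t+1})$ is
the empirical measure of its actions at time $t$.

\begin{lemma}[Error Identity]\label{lem:identity}
We have $\E\,W_1(\hat\mu_t,\Lambda_t)\le D/(2\sqrt N)$ for $t<T$. Moreover,
for bounded $c$,
\begin{multline*}
\E J^N(P_0,\bg)-J^\infty(P_0,\Pi)\\
=\sum_{t=0}^{T-1}\E\big[Q_t(x_t,\hat\mu_t,\bz_{t+1})
-Q_t(x_t,\Lambda_t,\bz_{t+1})\big].
\end{multline*}
\end{lemma}

\begin{proof}
Since $\Lambda_t$ depends only on $x_{[0,t]}$, the state path in
\eqref{passive} can be drawn before any record. Given this path, the agents
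are independent, and by \eqref{Lambda} the laws of their actions at time $t$
average to $\Lambda_t$. Thus, conditionally, $\hat\mu_t((-\infty,r])$ is an
average of $N$ independent Bernoulli variables. It has mean
$\Lambda_t((-\infty,r])$ and standard deviation at most $1/(2\sqrt N)$.
Integrating over $r\in[\min\U,\max\U]$ in \eqref{cdf} gives the first claim.

By \eqref{passive}, \eqref{V} and \eqref{Q},
\begin{align*}
\E Q_t(x_t,\hat\mu_t,\bz_{t+1})&=\E V_t(x_t,\bz_t),\\
\E Q_t(x_t,\Lambda_t,\bz_{t+1})&=\E c(x_t,\Lambda_t)
+\E V_{t+1}(x_{t+1},\bz_{t+1}).
\end{align*}
Subtract and sum over $t$. The terms in $V$ telescope to
$\E V_0(x_0,\bz_0)$, which equals $\E J^N(P_0,\bg)$ by \eqref{JN}. The terms
in $c$ add up to $J^\infty(P_0,\Pi)$.
\end{proof}

\section{Convergence of Value Functions}\label{sec:conv}

The hypotheses are those of \cite[Assumption III.1]{BK}.

\begin{assumption}\label{ass}
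The set $\U\subset\mathbb R$ is compact. There are finite constants
$K_f,K_O,K_c$ such that, for all $(x,\mu)$ and $(\tilde x,\tilde\mu)$, with
$d=\|x-\tilde x\|+W_1(\mu,\tilde\mu)$,
\begin{itemize}
\item[i.] $W_1(\cT(\cdot|x,\mu),\cT(\cdot|\tilde x,\tilde\mu))\le K_f\,d$,
\item[ii.] $\|O(\cdot|x)-O(\cdot|\tilde x)\|_{TV}\le K_O\|x-\tilde x\|$,
\item[iii.] $|c(x,\mu)-c(\tilde x,\tilde\mu)|\le K_c\,d$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold. Put $L=DK_O/2$, $C_0=S_0=0$, and
\[
C_{n+1}=K_c+K_f(C_n+LS_n),\quad S_n=C_1+\dots+C_n.
\]
Then for all $N,T\ge1$ and every $P_0$ with integrable stage costs,
\begin{equation}\label{main}
|J^{N,*}(P_0)-J^{\infty,*}(P_0)|\le\Delta_N:=\frac{DS_T}{2\sqrt N}.
\end{equation}
If $K_f<1$, then $S_T\le\sum_{t=1}^TM_t(L)$. If also $D\le2$, then
$\Delta_N\le\sum_{t=1}^TM_t(K_O)/\sqrt N$.
\end{theorem}

\begin{proof}
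Suppose first that $c$ is bounded. By Lemma~\ref{lem:lip} below, $Q_t$ is
$C_{T-t}$-Lipschitz in $\mu$. Hence Lemma~\ref{lem:identity} gives, for any
$\Pi^1,\dots,\Pi^N$ with average $\Pi$,
\begin{equation}\label{key}
|\E J^N(P_0,\bg)-J^\infty(P_0,\Pi)|\le\Delta_N.
\end{equation}
For unbounded $c$, note that $\min(|c|,k)$ and $\max(-k,\min(c,k))$ are
bounded and $K_c$-Lipschitz. Applying \eqref{key} to the first and letting
$k\to\infty$ shows that the stage costs of the finite system are integrable
under the random policy $\bg$. Applying it to the second then gives
\eqref{key} for $c$, by dominated convergence.

Given a team policy $\bg$, take $\Pi^i=\delta_{\gamma^i}$ in \eqref{key} to
get
\[
J^{\infty,*}(P_0)\le J^N(P_0,\bg)+\Delta_N.
\]
Given a mixture $\Pi$, take $\Pi^i=\Pi$ to get
\[
J^{N,*}(P_0)\le\E J^N(P_0,\bg)\le J^\infty(P_0,\Pi)+\Delta_N.
\]
Taking infima proves \eqref{main}.

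It remains to compare constants when $K_f<1$. The numbers $m_n=M_n(L)$
satisfy $m_0=0$ and $m_{n+1}=K_fm_n+K_c\rho^n$. Summing gives
$(1-K_f)\sum_{k\le n}m_k\le K_c\sum_{k=0}^{n-1}\rho^k$. After multiplication
by $\rho-1$, this reads $K_fL\sum_{k\le n}m_k\le K_c(\rho^n-1)$. So if
$C_k\le m_k$ for all $k\le n$, then
\[
C_{n+1}\le K_c+K_fm_n+K_c(\rho^n-1)=m_{n+1}.
\]
Finally, the recursion shows that $M_n(\kappa)$ is nondecreasing in $\kappa$,
and $L\le K_O$ when $D\le2$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let Assumption~\ref{ass} hold, let $c$ be bounded, and write $n=T-t$. Then
\begin{itemize}
\item[(a)] $Q_t$ is $C_n$-Lipschitz in $(x,\mu)$, for $t<T$;
\item[(b)] replacing one record changes $V_t$ by at most $DS_n/N$;
\item[(c)] $V_t$ is $(C_n+LS_n)$-Lipschitz in $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Claims (b) and (c) hold for $V_T=0$. Assume them for $V_{t+1}$. By \eqref{Q},
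$Q_t$ has Lipschitz constant $K_c+K_f(C_{n-1}+LS_{n-1})=C_n$, which is (a).

Fix $x$ and let $G(\bz')=Q_t(x,\mu(\bz'),\bz')$ be the integrand in
\eqref{V}. Replacing one record moves $\mu(\bz')$ by at most $D/N$ in $W_1$.
It therefore changes $G$ by at most $(C_n+S_{n-1})D/N=DS_n/N$. For
probability measures,
$|\int g\,d(\nu-\tilde\nu)|\le\frac12(\sup g-\inf g)\|\nu-\tilde\nu\|_{TV}$.
So replacing one factor $\nu$ of a product measure by $\tilde\nu$ changes the
integral of $G$ by at most
\begin{equation}\label{factor}
\frac{DS_n}{2N}\,\|\nu-\tilde\nu\|_{TV}.
\end{equation}

Replacing one record in $\bz$ changes one factor of $\bR_t(\cdot|x,\bz)$, by
at most $2$ in total variation. This gives (b).

Replacing $x$ by $\tilde x$ changes each of the $N$ factors by at most
$K_O\|x-\tilde x\|$, because $R_t(\cdot|x,z)$ is $O(\cdot|x)$ followed by a
kernel that does not involve $x$. By \eqref{factor}, used $N$ times, the
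integral of $G$ changes by at most $LS_n\|x-\tilde x\|$. By (a), the
integrand itself changes by at most $C_n\|x-\tilde x\|$. This gives (c).
\end{proof}

\begin{remark}[The Constant]\label{rem:constant}
The differences between \eqref{main} and \eqref{printed} are not caused by
our method. In the two examples below, $\U=\{0,D\}$ and
$\bar\mu=\int u\,\mu(du)$.

\emph{The index shift and the factor $D/2$.} Take $T=N=1$, a one-point state
space and $c=|\bar\mu-D/2|$, so that $K_c=1$. A single agent always pays
$D/2$, whereas a fair coin costs nothing in the limit problem. Thus
\eqref{main} is an equality, while the right side of \eqref{printed} is zero.

\emph{The diameter in $L$.} Take $T=2$, $N$ odd and $D=4N$. The state is
$x_t=(\xi_t,s_t)\in\{0,D\}\times[0,\infty)$, where the $\xi_t$ are
independent and uniform, $s_0=1$, and $s_{t+1}=|\bar\mu_t-D/2|/2$. The
channel reveals $\xi_t$ with probability $\max(1-s_t,0)$ and outputs an
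erasure otherwise. Let $c=|\bar\mu-\xi|$. Assumption~\ref{ass} holds with
$K_f=1/2$, $K_O=2$ and $K_c=1$.

Since $N$ is odd, the finite team always has $s_1\ge1$. It sees only erasures
and pays $D/2$ per stage in expectation. In the limit problem, a fair coin at
time $0$ costs $D/2$ and gives $s_1=0$, after which copying the observation
costs nothing. The gap is therefore at least $D/2$ for every odd $N$. Hence
no bound $BD/\sqrt N$ can hold with $B$ depending only on $K_f,K_O,K_c,T$.
In particular, shifting the index in \eqref{printed} and inserting a
prefactor proportional to $D$ would not be enough.

\emph{The range of $K_f$.} Formula \eqref{M} is undefined for $K_f=1$. For
$K_f>1$, $K_c>0$, $T=3$ and large $K_O$, the right side of \eqref{printed} is
negative.

On the other hand, $S_T\le(2+K_f+K_fL)S_{T-1}$ for $T\ge2$. So when $T\ge2$,
$K_f<1$ and $D\le2$, inequality \eqref{printed} holds with its original range
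of summation once its right side is multiplied by $D(3+K_O)/2$.
\end{remark}

\begin{cor}[Near Optimality of Symmetric Policies]
In the setting of Theorem~\ref{thm}, let the policy $\gamma$ satisfy
$J^\infty(P_0,\delta_\gamma)\le J^{\infty,*}(P_0)+\epsilon$. Then
\[
J^N(P_0,(\gamma,\dots,\gamma))\le J^{N,*}(P_0)+2\Delta_N+\epsilon.
\]
\end{cor}

\begin{proof}
Use \eqref{key} with $\Pi^i=\delta_\gamma$ for all $i$, and then
\eqref{main}.
\end{proof}

\section{Conclusion}

We proved the convergence theorem of Bayraktar and Kara under its original
assumptions, with a corrected explicit constant. The argument rests on two
facts. A single agent changes the cost-to-go of the team by $O(1/N)$, which
makes this cost Lipschitz in the hidden state uniformly in $N$ and in the
policies. Agents who only watch the limit state are conditionally
independent, so the empirical measure of their scalar actions has expected
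error $O(1/\sqrt N)$. A telescoping sum combines the two.

\end{document}
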